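# Do We Need Independent Tuples in Contrastive Generalization Bounds? A Leave-One-Out Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (NeurIPS 2022) bound the excess contrastive loss, with infinitely many negatives, of an encoder trained on $n$ samples. Their argument pairs the samples at random into tuples, analyzes an auxiliary loss on the tuples, and then removes the added randomness. We give a one-page proof that needs none of these steps. Once an anchor is fixed, its denominator is an ordinary average over the other $n-1$ samples, so symmetrization, scalar contraction and bounded differences suffice. The proof also improves both constants and removes an additive term. The original statement leaves feature normalization and the treatment of its auxiliary variables implicit. We make both explicit and show by examples why this is necessary.

## 1 Introduction

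A contrastive loss compares each training sample with all the others. Its summands are therefore dependent, and the usual generalization bound for a sample mean does not apply directly. The main generalization result of Chen et al. [3, Theorem 3] states that, with probability at least $1-\delta$,

$$\mathcal L_{\rm con}(\hat f)\le \mathcal L_{\rm con}(f^*)+c_1\widehat{\mathcal R}_{n/2}(\mathcal F)+c_2\Big(\sqrt{\tfrac{\log(2/\delta)}{n}}+\delta\Big),\tag{1}$$

where $c_1\lesssim k\kappa e^{4/\beta}$ and $c_2\lesssim k\kappa^2/\beta+e^{2/\beta}$. Here $\hat f$ and $f^*$ are empirical and population minimizers in a class $\mathcal F$ of encoders with values in $[-\kappa,\kappa]^k$. The temperature is $\beta$, and $\widehat{\mathcal R}$ is a Rademacher complexity.

Following HaoChen et al. [5], their proof seeks independence by splitting the data into $n/2$ tuples. We use the independence that is already present between an anchor and the remaining samples. Our contributions are as follows.

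- We prove (1) from three textbook inequalities, with no random pairing and no unbiasedness argument. The complete proof is in Appendix A.
- We obtain $c_1=96k\kappa e^{2/\beta}/\beta$ and $c_2=17e^{2/\beta}$, with $\widehat{\mathcal R}_{n-1}$ in place of $\widehat{\mathcal R}_{n/2}$. The additive $\delta$ and the realizability assumption of [3] are not needed.
- The same proof applies whether the auxiliary variables are marginalized, fixed or averaged, and it identifies the population loss controlled in each case.

## 2 Decomposing the Generalization Gap

### 2.1 Setup & the Role of the Auxiliary Variables

Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d. data, with $n\ge2$. A datum $\xi$ generates a random pair of views in $\mathcal X$: an anchor $z$ and a positive $z^+$. We write $\mathbb A_\xi$ for expectation over this pair given $\xi$. In [3] the views are independent augmentations of $\xi$, but any joint law is allowed here.

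Let $\mathcal F$ be a class of maps $f:\mathcal X\to[-\kappa,\kappa]^k$. With independent uniform signs $\sigma_j$, put

$$\widehat{\mathcal R}_m(\mathcal F)=\sup_{x_1,\dots,x_m}\mathbb E_\sigma\sup_{f\in\mathcal F,\ l\le k}\frac1m\sum_{j=1}^m\sigma_jf_l(x_j).$$

As usual, all functions and suprema are assumed measurable.

Write $t_f(x,y)=f(x)^\top f(y)/\beta$, and fix $M\ge1$ such that $|t_f|\le\log M$ for all $f$. The choice $M=e^{k\kappa^2/\beta}$ always works. For *normalized* features, meaning $\|f(x)\|_2\le1$, we take $M=e^{1/\beta}$. This is the setting of [3], which uses exponential cosine similarity and relies on normalization in the proof of its Lemma 4.

The population and leave-one-out denominators at an anchor $x$ are

$$Z_f(x)=\mathbb E\,S_f(x,\xi),\qquad Z_{f,i}(x)=\frac1{n-1}\sum_{j\ne i}S_f(x,\xi_j),\qquad\text{where } S_f(x,\xi)=\mathbb A_\xi\, e^{t_f(x,z^+)}.$$

All three take values in $[1/M,M]$. The loss with infinitely many negatives, after the divergent logarithm of their number is subtracted [3, Eq. (5); 12], is

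$$\mathcal L_{\rm con}(f)=\mathbb E\,\mathbb A_\xi\big[\log Z_f(z)-t_f(z,z^+)\big].$$

**The Auxiliary Variables** The decomposable loss of [3] replaces $\log Z$ by $uZ$, where $u$ has conditional law $\mathsf{Gamma}(1,Z)$ and mean $1/Z$. Its minimizer is defined only after one says what happens to $u$ as $f$ varies. We treat three choices, each of which replaces $\log Z$ by a function $\varphi(x,Z)$.

- **(a) Marginalized.** Integrating $u$ out of the likelihood gives $\varphi(x,Z)=-\log\int_0^\infty e^{-uZ}du=\log Z$. This is the objective targeted by the EM method of [3].
- **(b) Fixed.** A weight function $u:\mathcal X\to[1/M,M]$, chosen independently of the sample, gives $\varphi(x,Z)=u(x)Z$. An example is the conditional mean $u=1/Z_{f_0}$ at a reference encoder $f_0$.
- **(c) Averaged.** Averaging $uZ$ under the conditional law at $f$ itself gives $\varphi(x,Z)=1$.

For a function $W:\mathcal X\to[1/M,M]$, let $\ell_f(\xi,W)=\mathbb A_\xi[\varphi(z,W(z))-t_f(z,z^+)]$. The population and empirical losses are

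$$\mathcal L_\varphi(f)=\mathbb E\,\ell_f(\xi,Z_f),\qquad \widehat{\mathcal L}_\varphi(f)=\frac1n\sum_{i=1}^n\ell_f(\xi_i,Z_{f,i}).$$

In case (a), $\mathcal L_\varphi=\mathcal L_{\rm con}$. In cases (b) and (c), $\mathcal L_\varphi=\mathbb E\widehat{\mathcal L}_\varphi$, which is how the proof in [3] treats the population loss. All three choices satisfy the following condition.

**Assumption 1.** *For every $x$, the function $\varphi(x,\cdot)$ is $M$-Lipschitz on $[1/M,M]$, and $|\varphi(x,\cdot)|\le M^2$ there.*

### 2.2 The Leave-One-Out Bound

#### 2.2.1 The Overall Argument

Replace each $Z_{f,i}$ in the empirical loss by $Z_f$. The result is an i.i.d. average. At a fixed anchor, the replacement error $Z_{f,i}-Z_f$ is also a centered i.i.d. average. Both averages are built from $t_f$ by Lipschitz maps and expectations, so one complexity estimate controls both. We bound them in expectation and apply concentration once, at the end.

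#### 2.2.2 Generalization Bound

**Theorem 1.** *Let Assumption 1 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, every minimizer $\hat f$ of $\widehat{\mathcal L}_\varphi$ over $\mathcal F$ satisfies*

$$\mathcal L_\varphi(\hat f)-\inf_{\mathcal F}\mathcal L_\varphi\le\frac{96k\kappa M^2}{\beta}\,\widehat{\mathcal R}_{n-1}(\mathcal F)+17M^2\sqrt{\frac{\log(2/\delta)}n}.$$

**Corollary 2.** *For normalized features, the right side above is at most*

$$\varepsilon=96k\kappa e^{4/\beta}\,\widehat{\mathcal R}_{n/2}(\mathcal F)+17e^{2/\beta}\sqrt{\frac{\log(2/\delta)}n},$$

*with $n/2$ rounded either way. Thus (1) holds for $\mathcal L_\varphi$ in each of cases (a)–(c). Moreover, if $f^*$ minimizes $\mathcal L_{\rm con}$ over $\mathcal F$, then on the same event*

$$\mathcal L_{\rm con}(\hat f)\le\mathcal L_{\rm con}(f^*)+\varepsilon$$

*in case (a), and in case (b) with $u=1/Z_{f^*}$. For other fixed weights, this holds after adding $\mathbb E\,\rho\big(u(z)Z_{f^*}(z)\big)$ to the right side, where $\rho(a)=a-1-\log a$.*

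One may also keep the positive pair in the empirical denominator by adding $e^{t_f(z,z^+)}/(n-1)$ to $Z_{f,i}(z)$. In cases (a)–(c) this changes the empirical loss by at most $M^2/(n-1)$, uniformly in $f$, so only the numerical constant in $c_2$ is affected.

## 3 Related Work

**Reduction to Tuples** The only earlier argument for (1) that we know is that of [3], adapted from the analysis of the spectral loss in [5]. It asserts unbiasedness, constructs random tuples, bounds the complexity of a tuple loss, and transfers a bound at failure probability $\delta^2/4$ back to the original loss. The transfer produces the additive $\delta$. Its Gamma weights depend on all the tuples [3, Eq. (7)], so the independence it invokes would need further justification. From this argument we keep only the reduction of products to squares by polarization.

**Nested Expectations** Separating the error of an inner expectation from that of an outer one is an established idea. Ermoliev and Norkin [4] analyze compound stochastic programs through Rademacher averages and concentration. The closest contrastive analysis is that of Li et al. [7], who use an inner/outer decomposition for ReLU networks, with negatives sampled independently of the training pairs. They also use the variational form of the logarithm that underlies the last part of Corollary 2. Wang et al. [11] study the full-dataset loss for neural encoders, against a different population risk.

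**Finitely Many Negatives** The bounds of [1, 6, 13] start from i.i.d. tuples. Van Elst and Ghoshdastidar [10] treat dependence within a batch using bounded differences in a PAC-Bayesian analysis.

*The individual tools below, including conditioning on one sample and the rules for Rademacher averages [2, 9], are standard. Our contribution is to arrange them into a short proof of (1) for an arbitrary class, with the same data serving as anchors and negatives.*

## 4 Two Examples

These examples show that the conventions of Section 2.1 are needed. Both have $k=\beta=1$ and a two-point space $\mathcal X$, on which Cauchy–Schwarz gives $\widehat{\mathcal R}_m(\mathcal F)\le\kappa\sqrt{2/m}$. In each, $\mathcal F$ contains every encoder with the permitted range, and hence a population minimizer among them.

**Case (c) Does Not Control $\mathcal L_{\rm con}$** Let $\xi$ be uniform on $\{\pm1\}$, and let each view flip its sign independently with probability $0.1$. Let $\mathcal F$ consist of all maps into $\{\pm1\}$. With $\varphi=1$, the constant maps have empirical loss $0$ and the other two have empirical loss $0.36$. Their respective values of $\mathcal L_{\rm con}$ are $0$ and $\log\cosh1-0.64<-0.2$. The excess $\mathcal L_{\rm con}$ loss therefore exceeds $0.2$ for every $n$. So the expected decomposable loss cannot be identified with $\mathcal L_{\rm con}$.

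**The Constants in (1) Require Normalization** Let $z=z^+=\xi\in\{0,1\}$ with $\Pr(\xi=1)=p=1/(2n)$. Let $\mathcal F$ consist of all maps into $[-\kappa,\kappa]$, and take $\varphi=\log$. With probability at least $1/2$, all samples equal $0$, and then every encoder is an empirical minimizer. For $f(0)=\kappa/2$ and $f(1)=\kappa$, the inequality $Z_f(x)\ge pe^{\kappa f(x)}$ gives

$$\mathcal L_{\rm con}(f)\ge(1-p)\kappa^2/4-\log(2n),$$

whereas the zero encoder has loss $0$. For $\kappa=n$ and $\delta=1/n$, the bound (1) would make this gap $o(\kappa^2)$.

## 5 Conclusion

The generalization bound of [3] follows from estimates for two ordinary sample averages and one concentration inequality. Removing the reduction to tuples both shortens the proof and sharpens the bound.

**Limitations** Like (1), our result concerns global empirical minimizers and does not analyze stochastic EM iterates. The weights $1/Z_{f^*}$ depend on the population, while case (a) needs no such knowledge. We do not claim that the dependence on $\beta$ is optimal.

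## A Generalization

For a uniformly bounded family $g=(g_f)$ of real functions on any set, write

$$R_m(g)=\sup_{w_1,\dots,w_m}\mathbb E_\sigma\sup_f\frac1m\sum_{j=1}^m\sigma_jg_f(w_j).$$

This is subadditive in $g$, and $R_m(cg)=|c|R_m(g)$. Since a supremum of averages is at most the average of the suprema, it has two further properties.

- *Averaging does not increase $R_m$.* If $g_f(w)=\int h_f(v)\,Q(w,dv)$ for a probability kernel $Q$ not depending on $f$, then $R_m(g)\le R_m(h)$. This includes substituting or fixing arguments.
- *$R_m$ is nonincreasing in $m$.* A mean of $m+1$ terms is the average of its leave-one-out means. The same reasoning applies to $\widehat{\mathcal R}_m(\mathcal F)$.

We use three textbook inequalities.

**Contraction** [9, Lemma 26.9]. If each $\psi(w,\cdot)$ is $\lambda$-Lipschitz on an interval containing the values of $g$, then the family $\psi(w,g_f(w))$ has complexity at most $\lambda R_m(g)$.

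**Bounded Differences** [8]. Suppose $\Delta$ is a function of $n$ independent variables, and changing one variable changes $\Delta$ by at most $c$. Then $\Delta\le\mathbb E\Delta+c\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$.

**Symmetrization** [9, Lemma 26.2]. For i.i.d. $w_j$ and $D_f=\frac1m\sum_{j=1}^mg_f(w_j)-\mathbb Eg_f$, both $\mathbb E\sup_fD_f$ and $\mathbb E\sup_f(-D_f)$ are at most $2R_m(g)$.

For any fixed $f_0$, we have $\sup_f|D_f|\le\sup_fD_f+\sup_f(-D_f)+|D_{f_0}|$. Bounding $\mathbb E|D_{f_0}|$ by the standard deviation gives

$$\mathbb E\sup_f|D_f|\le4R_m(g)+B/\sqrt m\qquad\text{if all }|g_f|\le B.\tag{2}$$

### A.1 Proof of Theorem 1

Write $R=R_{n-1}$, and set

$$r=\frac{4k\kappa}{\beta}\widehat{\mathcal R}_{n-1}(\mathcal F),\qquad g_f(\xi)=\ell_f(\xi,Z_f),\qquad \Delta=\sup_f\big|\widehat{\mathcal L}_\varphi(f)-\mathcal L_\varphi(f)\big|.$$

The excess loss of $\hat f$ is at most $2\Delta$. Also, $|\ell_f|\le M^2+\log M\le2M^2$.

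**Step 1: Complexity.** By polarization,

$$\beta\,t_f(x,y)=\sum_{l=1}^k\left[\Big(\frac{f_l(x)+f_l(y)}2\Big)^2-\Big(\frac{f_l(x)-f_l(y)}2\Big)^2\right].$$

Each of the $2k$ families being squared has complexity at most $\widehat{\mathcal R}_{n-1}(\mathcal F)$. Its values lie in $[-\kappa,\kappa]$, where squaring is $2\kappa$-Lipschitz. Contraction gives $R(t)\le r$. Both $\exp$ and $\varphi(x,\cdot)$ are $M$-Lipschitz on the ranges in use, so contraction and averaging give

$$R(Z)\le R(S)\le Mr,\qquad R(g)\le M\,R(Z)+R(t)\le2M^2r.$$

**Step 2: Expectation.** Replacing each $Z_{f,i}$ by $Z_f$ yields

$$\Delta\le\sup_f\Big|\frac1n\sum_{i=1}^ng_f(\xi_i)-\mathbb Eg_f\Big|+\frac Mn\sum_{i=1}^n\mathbb A_{\xi_i}\sup_f\big|Z_{f,i}(z)-Z_f(z)\big|.$$

Apply (2) to the first term, using $R_n(g)\le R(g)$. In the $i$-th summand of the second term, the anchor $z$ is independent of $(\xi_j)_{j\ne i}$. Condition on it and apply (2) to the family $S_f(z,\cdot)$ with $m=n-1$. This gives

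$$\mathbb E\Delta\le8M^2r+\frac{2M^2}{\sqrt n}+M\Big(4Mr+\frac M{\sqrt{n-1}}\Big)\le12M^2r+\frac{4M^2}{\sqrt n}.$$

**Step 3: Concentration.** Changing $\xi_j$ changes $\ell_f(\xi_j,Z_{f,j})$ by at most $4M^2$. For $i\ne j$, it changes $Z_{f,i}$ by at most $M/(n-1)$, and hence $\ell_f(\xi_i,Z_{f,i})$ by at most $M^2/(n-1)$. So it changes $\Delta$ by at most $5M^2/n$. By bounded differences, with probability at least $1-\delta$,

$$2\Delta\le24M^2r+\frac{M^2}{\sqrt n}\Big(8+5\sqrt{2\log(1/\delta)}\Big)\le24M^2r+17M^2\sqrt{\frac{\log(2/\delta)}n},$$

because $8/\sqrt{\log2}+5\sqrt2<17$. Substituting $r$ proves the theorem. ∎

### A.2 Proof of Corollary 2

Take $M=e^{1/\beta}$ in Theorem 1. Use $1/\beta\le e^{2/\beta}$, the inequality $n-1\ge\lceil n/2\rceil$, and the monotonicity of $\widehat{\mathcal R}_m$. This gives the bound $\varepsilon$ for $\mathcal L_\varphi$, and hence for $\mathcal L_{\rm con}$ in case (a).

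In case (b), every $f$ satisfies

$$\mathcal L_\varphi(f)-\mathcal L_{\rm con}(f)=\mathbb E\,\rho\big(u(z)Z_f(z)\big)+\mathbb E[1+\log u(z)].$$

Subtract this identity at $\hat f$ from the one at $f^*$. Since $\rho\ge0$,

$$\mathcal L_{\rm con}(\hat f)-\mathcal L_{\rm con}(f^*)\le\mathcal L_\varphi(\hat f)-\mathcal L_\varphi(f^*)+\mathbb E\,\rho\big(u(z)Z_{f^*}(z)\big)\le\varepsilon+\mathbb E\,\rho\big(u(z)Z_{f^*}(z)\big).$$

The last term vanishes when $u=1/Z_{f^*}$. ∎
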